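\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corr}{Corollary}
\def\xx{\mathbf{x}}
\def\ww{\mathbf{w}}
\def\uu{\mathbf{u}}
\def\vv{\mathbf{v}}
\def\cc{\mathbf{c}}
\def\bg{\mathbf{g}}
\def\om{\boldsymbol{\omega}}
\def\bxi{\boldsymbol{\xi}}
\def\sign{\operatorname{sign}}
\def\sinc{\operatorname{sinc}}
\def\eps{\varepsilon}

\begin{document}
\title{The Cost of Noise Tolerance Under\\ Gradient-Free Risk Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Manwani and Sastry showed that risk minimization under 0-1 loss tolerates non-uniform label noise when the noise-free data are separable, and asked for efficient gradient-free methods to carry it out. In this paper we find out how efficient such methods can be. The learner repeatedly names a classifier and is told only its loss on one random noisy example. The noise-free data are linearly separable with margin $\gamma$, and the probability of a wrong label is an arbitrary function of the feature vector, bounded by $\eta<0.5$. We give a learner that reaches error $\eps$ on the noise-free data in $d$ dimensions with $\mathrm{poly}(d)\,(\eps(1-2\eta))^{-O(1/\sqrt{\gamma})}$ trials and operations. The best earlier bound was exponential in $1/\gamma$, even for learners that see the examples. We also prove that $\exp(\Omega(1/\sqrt{\gamma}))$ trials are necessary when $\eps(1-2\eta)\le\gamma^{1/4}$. This lower bound is unconditional and allows arbitrary nonlinear classifiers. Even without noise, reaching error $1/4$ takes $\exp(\Omega(\gamma^{-2/5}))$ trials. Finally, we show that at high accuracy statistical query algorithms cannot improve the exponent $1/\sqrt{\gamma}$.
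\end{abstract}

\section{Introduction}
Class labels in a training set are often wrong, and some examples are much more likely to be mislabeled than others. A general way to model this is to let the probability of a wrong label depend on the feature vector. Manwani and Sastry \cite{MS} call this non-uniform noise. They proved that risk minimization under 0-1 loss is tolerant to it whenever some classifier in the family is perfect on the noise-free data. They also showed that the squared error, exponential, log and hinge losses lack this property.

To make use of their theorem one has to minimize the 0-1 risk, and the loss has no useful derivative. The problem posed at the end of \cite{MS} is therefore to find efficient gradient-free techniques, for both linear and nonlinear classifiers. The model for such a technique is the team of learning automata of \cite{CALA}. The team proposes a classifier, receives one bit saying whether a random noisy example was classified correctly, and then proposes another. It never sees a feature vector.

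In this paper we study all techniques of this kind together. We show that the number of trials they need at margin $\gamma$ is
\[
\exp\big(\tilde\Theta(1/\sqrt{\gamma})\big),
\]
up to a factor polynomial in the dimension $d\ge1/\gamma$. Here $\tilde\Theta$ hides one factor of $\log(1/\gamma)$. The statement holds whenever $\eps(1-2\eta)$ lies between a fixed power of $\gamma$ and $\gamma^{1/4}$, where $\eps$ is the target error and $\eta$ bounds the noise rates. This range includes high accuracy at any fixed noise level, and fixed accuracy under heavy noise. For larger values of $\eps(1-2\eta)$ the cost is still exponential in a power of $1/\gamma$, which we locate between $2/5$ and $1/2$.

The lower bound shows that no gradient-free technique has polynomial cost on all problems. The upper bound is of interest beyond gradient-free learning. To our knowledge, the fastest published way to approach the minimum risk under non-uniform noise, for arbitrary distributions with a margin, is agnostic learning, whose cost is exponential in $1/\gamma$ \cite{SSS}. Our learner takes the square root of this exponent, outputs a linear classifier, and uses one bit from each example. Its cost is polynomial when the feature vectors can be covered by polynomially many balls of radius $\gamma$.

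Section II reviews earlier work and states the problem. Section III proves the two bounds. Section IV treats statistical query algorithms, and Section V concludes the paper.

\section{Gradient-Free Noise Tolerant Learning}
One response to the difficulty of the 0-1 loss is to look for other losses. Convex potentials can fail even under uniform noise \cite{LS}. Symmetric losses, such as the sigmoid and ramp losses, keep much of the tolerance of the 0-1 loss \cite{GMS}, but the only convex ones are linear \cite{VMW}. These results concern the minimizer of the risk and leave open the cost of finding it.

A second response is to design algorithms for non-uniform noise directly. Noise with rates bounded by $\eta$ is also called Massart noise. Under it, linear classifiers can be learnt to noisy risk $\eta+\eps$ in polynomial time \cite{DGT,CKMY}. This falls short of noise tolerance, since the minimum risk can be far below $\eta$. For approaching the minimum, superpolynomial lower bounds are known \cite{CKMY,DK,NT} in the statistical query model of Kearns \cite{Kearns}.

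Values of the 0-1 risk are equivalent to correlational statistical queries, and hence are closely related to evolvability \cite{F08}. Feldman \cite{F11} proved that learning conjunctions of $k$ out of $n$ variables to error $2^{-k}/6$ from such queries has complexity $(n/8k)^{\Omega(k)}$. Conjunctions have a large margin, and this is the closest earlier lower bound to ours. It is quasi-polynomial at inverse polynomial error and polynomial at fixed error.

Our proofs use several existing ideas. Diakonikolas, Kontonis, Tzamos and Zarifis \cite{DKTZ} certify that a linear classifier is suboptimal by weighting the data with the square of a Chebyshev-type polynomial, and use the certificate in an online update. They need well-behaved distributions, such as log-concave ones, and access to the examples. We follow their scheme without either assumption. The square-root saving from one-sided polynomial approximation appears in \cite{KS,KT}, and random Fourier features are due to \cite{RR}. Our lower bound hides a direction as in \cite{DKS} and passes to polynomial features as in \cite{DK}. Its target resembles the gap orthogonality problem of \cite{Sherstov}.

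We now state the problem. The feature vector $\xx$ has an unknown distribution $P$ on the unit sphere of $\Re^d$. Its noise-free label is $y_\xx=\sign(\ww^*\cdot\xx)$, where $\|\ww^*\|=1$ and $|\ww^*\cdot\xx|\ge\gamma$ on the support of $P$. For $s=\pm1$, \emph{class $s$} is the set of points of the support with $y_\xx=s$. The noisy label $\hat y_\xx$ equals $-y_\xx$ with an unknown probability $\eta_\xx<0.5$, and equals $y_\xx$ otherwise. We call this a \emph{problem with margin $\gamma$}. The noise is \emph{class conditional} if $\eta_\xx$ depends only on $y_\xx$.

A classifier is a measurable function $h$ with values $\pm1$. It is linear if $h(\xx)=\sign(\ww\cdot\xx+b)$, where $\sign(0)=1$. Its noise-free and noisy risks are
\[
R(h)=\Pr[h(\xx)\ne y_\xx],\qquad R^\eta(h)=\Pr[h(\xx)\ne\hat y_\xx].
\]
Put $\beta_\xx=1-2\eta_\xx$. For a bounded function $F$, write
\[
\nu(F)=E[\hat y_\xx F(\xx)]=E[\beta_\xx y_\xx F(\xx)].
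\]
Then $R^\eta(h)=(1-\nu(h))/2$, and the excess of $R^\eta(h)$ over its minimum is
\begin{equation}\label{excess}
\Delta(h)=E\big[\beta_\xx I_{\{h(\xx)\ne y_\xx\}}\big].
\end{equation}
In particular, $R(h)\le\Delta(h)/(1-2\eta)$ if $\eta_\xx\le\eta$ for all $\xx$.

{\bf Definition 1}: In a \emph{trial}, the learner names a classifier $h$, a fresh example $(\xx,\hat y_\xx)$ is drawn, and the learner is told only the reward $\hat y_\xx h(\xx)$. A \emph{gradient-free learner} makes trials, which may be randomized and adaptive, and outputs a classifier $\hat h$. The \emph{cost} $N(d,\gamma,\eta,\eps)$ is the least $n$ such that some learner making at most $n$ trials has $E[R(\hat h)]\le\eps$ on every problem in $\Re^d$ with margin $\gamma$ and noise rates at most $\eta$.

The reward carries the same information as the 0-1 loss. The definition thus covers learning automata, random search, simulated annealing and any other optimizer that works from sampled values of the risk. It places no limit on computation or on the classifiers that are tried.

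\section{Cost of Gradient-Free Risk Minimization}
In this section we prove our main result.

\begin{theorem}\label{main}
There are absolute constants $c,C>0$ with the following property. Let $0<\gamma\le1$, $0\le\eta<0.5$, $0<\eps\le1/4$ and $\eps'=\eps(1-2\eta)$.

(i). We have $N(d,\gamma,\eta,\eps)\le d^C(1/\eps')^{C/\sqrt\gamma}$. This is achieved by a learner that tries and outputs only linear classifiers, and whose number of arithmetic operations obeys the same bound.

(ii). If $\gamma\le c$ and $d\ge1/\gamma$, then
\[
N(d,\gamma,\eta,\eps)\ge\exp\Big(c\min\big\{\gamma^{-1/2},\,(\eps'\gamma)^{-2/5}\big\}\Big).
\]
This holds even if the noise is class conditional and its rates are known.
\end{theorem}

The minimum in (ii) equals $\gamma^{-1/2}$ exactly when $\eps'\le\gamma^{1/4}$. We prove (i) in the next two subsections and (ii) in the two after them.

\subsection{Information in the Rewards}
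We first show that rewards of linear classifiers give access to the Fourier transform of $\nu$.

\begin{lemma}\label{access}
Let $\Lambda,L\ge1$ and $\tau,\alpha\in(0,1)$. Let $f:[-1,1]\to[0,1]$ be $\Lambda$-Lipschitz, $\|\ww\|\le1$ and $\|\bxi\|\le L$. Each of
\[
\nu\big(f(\ww\cdot\xx)e^{i\bxi\cdot\xx}\big),\qquad \nu\big(x_jf(\ww\cdot\xx)e^{i\bxi\cdot\xx}\big)
\]
can be estimated within $\tau$, with failure probability at most $\alpha$, from $\mathrm{poly}(\Lambda,L,1/\tau)\log(2/\alpha)$ trials with linear classifiers.
\end{lemma}
\begin{IEEEproof}
For $|t|\le L$, direct integration gives
\[
e^{it}=\cos L+\frac i2\int_{-L}^Le^{i\theta}\sign(t-\theta)\,d\theta .
\]
Draw $\theta$ uniformly from $[-L,L]$. Let $r_0$ be the reward of the constant classifier $+1$, and $r_1$ that of $\sign(\bxi\cdot\xx-\theta)$. Then $r_0\cos L+iLe^{i\theta}r_1$ has mean $\nu(e^{i\bxi\cdot\xx})$ and modulus at most $1+L$. By Hoeffding's inequality, averaging estimates $\nu(e^{i\bxi\cdot\xx})$ at the stated cost.

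Extend $f$ to a $2\pi$-periodic $\Lambda$-Lipschitz function with values in $[0,1]$. Its Fej\'er mean of order $J$ is within $O(\Lambda\log J/J)$ of it and has coefficients of modulus at most one. Also $|x_j-\sin(\tau x_j)/\tau|\le\tau^2/6$. Hence each function in the statement is uniformly within $\tau/2$ of a linear combination of exponentials whose number, coefficients and frequencies are bounded by $\mathrm{poly}(\Lambda,L,1/\tau)$. Estimating each term as above, to a total error of $\tau/2$, completes the proof.
\end{IEEEproof}

\subsection{A Gradient-Free Learner}
Suppose the current classifier predicts $s$ on some region. If it is right, every nonnegative weighting of that region favors the label $s$, whatever the noise rates. Our learner searches for a weighting that favors $-s$. For this it is enough to have a function that is small on class $s$ and not small on class $-s$. The function may be very large on class $-s$, because the noisy labels there favor $-s$ at every point.

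{\bf Definition 2}: A problem has \emph{$(\sigma,B,\delta)$-markers} if, for each $s=\pm1$, there is a function
\[
q_s(\xx)=E_\uu\big[a_s(\uu)e^{i\uu\cdot\xx}\big],\qquad \uu\sim\mathcal N(0,\sigma^2I),\quad E|a_s(\uu)|^2\le B^2,
\]
with $|q_s|\le\delta$ on class $s$ and $|q_s|\ge1$ on class $-s$. We take $B\ge1$.

The markers enter only the analysis. The learner needs to know just $\sigma$ and $B$.

\begin{theorem}\label{learner}
Let $0<\alpha<1$ and $\delta=\sqrt\alpha/6$. There is a gradient-free learner, using only linear classifiers, with $E[\Delta(\hat h)]\le7\alpha$ on every problem that has margin $\gamma$ and $(\sigma,B,\delta)$-markers. It uses $\mathrm{poly}(d,\sigma,B,1/\gamma,1/\alpha)$ trials and operations.
\end{theorem}
\begin{IEEEproof}
Define
\[
\varphi(t)=\begin{cases}0,&t\le-\gamma/2,\\ 1+2t/\gamma,&-\gamma/2\le t\le0,\\ (1+2t/\gamma)^{-1},&t\ge0,\end{cases}
\qquad G(t)=(1+2t/\gamma)\varphi(t).
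\]
Both functions take values in $[0,1]$ and are $(4/\gamma)$-Lipschitz. Moreover,
\begin{equation}\label{gate}
G(t)=1\ \text{ for }t\ge0,\qquad t\varphi(t)=\tfrac\gamma2\big(G(t)-\varphi(t)\big)\ \text{ for all }t.
\end{equation}
Put $D=\lceil B^2/(\alpha\delta^2)\rceil$ and $\rho=\alpha^2/(24B^2)$. Draw $\uu_1,\dots,\uu_D$ independently from $\mathcal N(0,\sigma^2I)$. For a unit vector $\cc\in\mathbb C^D$, a sign $s$ and the current weight vector $\ww$, let
\[
p_\cc(\xx)=\frac1{\sqrt D}\sum_{j=1}^Dc_je^{i\uu_j\cdot\xx},\qquad
Q_s(\cc)=s\,\nu\big(G(s\ww\cdot\xx)\,|p_\cc(\xx)|^2\big).
\]
The function $Q_s$ is a Hermitian form in $\cc$.

\emph{The learner.} Start with $\ww=0$ and repeat the following steps at most $\lfloor4/\gamma^2\rfloor+1$ times. On stopping, output $h_\ww(\xx)=\sign(\ww\cdot\xx)$.
\begin{enumerate}
\item For $s=\pm1$, estimate $Q_s$ by a Hermitian form $\hat Q_s$ that is within $\rho$ of it on all unit vectors. By an eigenvector computation, find $s$ and $\cc$ that minimize $\hat Q_s(\cc)$ to within $\rho$.
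\item If $\hat Q_s(\cc)>-2\rho$, stop.
\item Let $T(\xx)=\varphi(s\ww\cdot\xx)|p_\cc(\xx)|^2$ and $\bg=\nu(T(\xx)\xx)$. Find an estimate $\hat\bg\in\Re^d$ with $\|\hat\bg-\bg\|\le\gamma\rho/8$, and stop if $\hat\bg=0$.
\item Replace $\ww$ by the projection of $\ww+\frac\gamma2\hat\bg/\|\hat\bg\|$ onto the unit ball.
\end{enumerate}

\emph{Its cost.} By Markov's inequality, $\sum_j\|\uu_j\|^2\le\sigma^2dD/\alpha$ except with probability $\alpha$. If this fails, the learner stops at once. Now $|p_\cc|^2$ is a combination of the functions $e^{i(\uu_j-\uu_l)\cdot\xx}$, with coefficients of total modulus at most one. So steps 1 and 3 need $O(dD^2)$ estimates of the kind in Lemma~\ref{access}, each within $\gamma\rho/(8\sqrt d)$. At polynomial cost, all estimates in all rounds are accurate except with probability $\alpha$. Assume from now on that they are.

\emph{Every update makes progress.} In step 3 we have $Q_s(\cc)\le-\rho$. Let $M=E[\beta_\xx T(\xx)]$. Since $T\ge0$,
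\[
\|\bg\|\le M,\qquad|\nu(T)|\le M,\qquad\bg\cdot\ww^*=E\big[\beta_\xx T(\xx)|\ww^*\cdot\xx|\big]\ge\gamma M .
\]
Using (\ref{gate}) with $t=s\ww\cdot\xx$, we also get
\[
\bg\cdot\ww=\tfrac\gamma2\big(Q_s(\cc)-s\,\nu(T)\big)\le\tfrac\gamma2(M-\rho).
\]
As $\|\ww^*-\ww\|\le2$, it follows that
\[
\hat\bg\cdot(\ww^*-\ww)\ge\tfrac\gamma2M+\tfrac\gamma4\rho>\tfrac\gamma2\|\hat\bg\| .
\]
Hence $\hat\bg\ne0$, and step 4 decreases $\|\ww-\ww^*\|^2$ by at least $\gamma^2/2-\gamma^2/4=\gamma^2/4$. This quantity starts at one. So there are at most $4/\gamma^2$ updates, and the learner stops in step 2.

\emph{The learner stops only at a good classifier.} Put
\[
\hat q_s(\xx)=\frac1D\sum_ja_s(\uu_j)e^{i\uu_j\cdot\xx},\qquad\lambda_s^2=\frac1D\sum_j|a_s(\uu_j)|^2 .
\]
For each $\xx$, the variable $\hat q_s(\xx)$ has mean $q_s(\xx)$ and variance at most $B^2/D$. By Markov's inequality, except with probability $4\alpha$,
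\begin{equation}\label{good}
\|\hat q_s-q_s\|_{L^2(P)}\le\delta\quad\text{and}\quad\lambda_s^2\le B^2/\alpha\qquad\text{for }s=\pm1 .
\end{equation}
This event does not involve $\ww$. Assume it holds, and suppose $\Delta(h_\ww)>\alpha$.

By (\ref{excess}), for some $s$ the set $S=\{\xx:h_\ww(\xx)=s,\ y_\xx=-s\}$ has $E[\beta_\xx I_S]>\alpha/2$. On $S$ we have $G(s\ww\cdot\xx)=1$ and $|q_s|\ge1$. Every point of class $-s$ contributes a nonpositive amount to $s\,\nu(G|\hat q_s|^2)$. Therefore
\begin{align*}
s\,\nu\big(G(s\ww\cdot\xx)|\hat q_s|^2\big)
&\le E\big[\beta_\xx|\hat q_s|^2I_{\{y_\xx=s\}}\big]-E\big[\beta_\xx|\hat q_s|^2I_S\big]\\
&\le(2\delta)^2-\big(\sqrt{\alpha/2}-\delta\big)^2\le-\alpha/6 ,
\end{align*}
where the second line uses (\ref{good}), $\beta_\xx\le1$ and the triangle inequality in $L^2$. Now $\hat q_s=\lambda_sp_\cc$ for a unit vector $\cc$, so $Q_s(\cc)\le-\alpha^2/(6B^2)=-4\rho$. Step 1 then finds a value at most $-2\rho$, and the learner does not stop in step 2.

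Thus $\Delta(\hat h)\le\alpha$ except with probability $6\alpha$. Since $\Delta\le1$, the theorem follows.
\end{IEEEproof}

We next show that the margin alone provides markers, with $B$ independent of the dimension.

\begin{theorem}\label{upper}
Let $0<\delta<1$ and $k=\lceil\gamma^{-1/2}\ln(2/\delta)\rceil$. Every problem with margin $\gamma$ has $(\sqrt k,10^k,\delta)$-markers. Consequently, for $0<\alpha<1$, the learner of Theorem~\ref{learner} can achieve $E[\Delta(\hat h)]\le\alpha$ with $\mathrm{poly}(d)(2/\alpha)^{O(1/\sqrt\gamma)}$ trials and operations, for arbitrary noise rates $\eta_\xx<0.5$.
\end{theorem}
\begin{IEEEproof}
Let $T_k$ be the Chebyshev polynomial of degree $k$. Put $z=s\ww^*\cdot\xx$ and $q_s(\xx)=\delta\,T_k(1-2z)$. On class $s$ we have $z\in[0,1]$, so $|q_s|\le\delta$. On class $-s$ we have $z\le-\gamma$, so
\[
q_s\ge\delta\,T_k(1+2\gamma)\ge\tfrac\delta2(1+2\sqrt\gamma)^k\ge\tfrac\delta2e^{k\sqrt\gamma}\ge1 .
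\]
Write $T_k(1-2z)=\sum_{j\le k}t_jz^j$. All its roots are positive, so its coefficients alternate in sign and $\sum_j|t_j|=T_k(3)\le6^k$.

Let $H_j$ be the Hermite polynomials, defined by $\sum_jH_j(Y)r^j/j!=e^{rY-r^2/2}$. For a standard normal $Y$ they are orthogonal, with $E[H_j(Y)^2]=j!$. Take $\uu\sim\mathcal N(0,kI)$ and $Y=s\ww^*\cdot\uu/\sqrt k$. Since $\|\xx\|=1$,
\[
E\big[e^{rY-r^2/2}e^{i\uu\cdot\xx}\big]=e^{-k/2}e^{ir\sqrt kz},
\qquad\text{and so}\qquad
E\big[H_j(Y)e^{i\uu\cdot\xx}\big]=e^{-k/2}(i\sqrt kz)^j .
\]
Hence $q_s$ has the required form with $a_s(\uu)=\delta e^{k/2}\sum_jt_j(i\sqrt k)^{-j}H_j(Y)$. Finally,
\[
E|a_s|^2=\delta^2e^k\sum_{j\le k}t_j^2\,\frac{j!}{k^j}\le(36e)^k\le100^k .
\]
The last statement follows from Theorem~\ref{learner}, applied with $\alpha/7$.
\end{IEEEproof}

Taking $\alpha=\eps'$ and using $R\le\Delta/(1-2\eta)$ proves part (i) of Theorem~\ref{main}. With another value of $\sigma$, the same learner has polynomial cost when the support is small.

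\begin{corr}\label{cover}
Suppose the support of $P$ is covered by $n$ balls of radius $\gamma$ centered at points of the support, and $n$ is known. Then $\mathrm{poly}(n,d,1/\gamma,1/\eps')$ trials and operations suffice for $E[R(\hat h)]\le\eps$.
\end{corr}
\begin{IEEEproof}
Points of different classes are at least $2\gamma$ apart, so every point is within $\gamma$ of a center of its own class. Choose $\sigma$ so that $e^{\sigma^2\gamma^2/2}=(n/\delta)^{1/3}$. Summing over the centers $\xx_j$ in class $-s$, put
\[
q_s(\xx)=(n/\delta)^{1/3}\sum_je^{-\sigma^2\|\xx-\xx_j\|^2/2},\qquad
a_s(\uu)=(n/\delta)^{1/3}\sum_je^{-i\uu\cdot\xx_j}.
\]
Then $q_s\ge1$ on class $-s$, and $0\le q_s\le n(n/\delta)^{1/3-4/3}=\delta$ on class $s$. Apply Theorem~\ref{learner} with $B=n(n/\delta)^{1/3}$ and $\alpha=\eps'/7$.
\end{IEEEproof}

{\bf Remark 1}: Corollary~\ref{cover} covers distributions concentrated on $n$ points, as in the examples of \cite{MS}, with the noise drawn afresh in each trial. The results also apply to nonlinear classifiers $\sign(\ww\cdot\Phi(\xx)+b)$, for any feature map $\Phi$ into the unit sphere of $\Re^d$ under which the noise-free data have margin $\gamma$. A bias in the target is absorbed by adding a constant feature.

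\subsection{Hiding a Direction}
For the lower bound we construct many problems on which any given classifier has almost the same risk. Throughout, $m$ is a large integer, and $o(1)$ denotes a quantity that tends to zero as $m\to\infty$, uniformly in the other parameters.

Let $U$ be the uniform distribution of $\om$ on $[-1,1]^m$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(U)$. The feature vector is
\[
\xx(\om)=\Big(\frac{\om\om^T}{2m},\ \frac12,\ x_0\Big)\in\Re^{m^2+2},
\]
where $x_0\ge0$ is chosen to make $\|\xx\|=1$. In higher dimensions we pad with zeros. We regard every classifier as a function of $\om$.

For a hidden vector $\vv\in\{-1,1\}^m$, write $z=\vv\cdot\om$. Fix a width $0<\ell\le1/24$. Class $-1$ will lie in $\{|z|\le\ell\}$ and class $+1$ in $\{|z|\ge2\ell\}$. The vector $(\vv\vv^T/m,\,-5\ell^2/(2m^2),\,0)$ has norm at most $3/2$, and its inner product with $\xx(\om)$ is $(z^2-\frac52\ell^2)/(2m^2)$. After normalization it separates the classes with margin at least
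\begin{equation}\label{margin}
\ell^2/(2m^2).
\end{equation}

We need densities that vanish between the classes and yet differ from a constant only at high frequencies. For a function $\psi$ on $\Re$, let $\hat\psi(\theta)=\int\psi(z)e^{-i\theta z}dz$ and $\|\psi\|_*=\max\{\|\psi\|_1,\|\psi\|_\infty\}$. Fix a real even Schwartz function $K$ with $\hat K=1$ on $[-1,1]$. Put $\ell_0=1/(24\|K\|_*)$, which is at most $1/24$.

\begin{lemma}\label{profile}
Let $0<\ell\le\ell_0$ and $\chi=I_{\{|z|<2\ell\}}$. Let $b$ be a bounded real function supported in $[-3\ell,3\ell]$ with $\|K*b\|_*\le1/4$. Then there is a real function $u$ with $\|u\|_*\le1/2$ such that, for
\[
g=(1-\chi)(1-u)+b,
\]
the function $\psi=g-1$ is integrable and $\hat\psi=0$ on $[-1,1]$.
\end{lemma}
\begin{IEEEproof}
Consider the map $u\mapsto K*(b-\chi(1-u))$ on the ball $\|u\|_*\le1/2$. We use $\|K*f\|_*\le\|K\|_*\|f\|_1$. The image has norm at most $1/4+6\ell\|K\|_*\le1/2$, and the map has Lipschitz constant at most $4\ell\|K\|_*\le1/6$. So it has a fixed point $u$. With $f=b-\chi(1-u)$ we get $\psi=f-u=f-K*f$. Hence $\hat\psi=(1-\hat K)\hat f$ vanishes on $[-1,1]$.
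\end{IEEEproof}

Let $f_n$ be the density of a sum of $n$ independent uniform variables on $[-1,1]$, and let $\phi_n=\sqrt{3/(2\pi n)}$. The local limit theorem \cite[Sec.~XV.5]{Feller} states that
\begin{equation}\label{llt}
\sup_t\big|f_n(t)/\phi_n-e^{-3t^2/(2n)}\big|\to0\quad\text{as }n\to\infty .
\end{equation}
Under $U$, the variable $z$ has density $f_m$ for every $\vv$. Let $r^-_\vv$ and $r^+_\vv$ be the densities, with respect to $U$, of $U$ conditioned on $\{|z|\le\ell\}$ and on $\{2\ell\le|z|\le3\ell\}$ respectively.

\begin{lemma}\label{hide}
Let $\vv$ be uniform on $\{-1,1\}^m$, and let $F:[-1,1]^m\to[-1,1]$ not depend on $\vv$.

(i). If $\psi$ is real, $\|\psi\|_*<\infty$, $\hat\psi=0$ on $[-1,1]$, and $\psi_\vv(\om)=\psi(\vv\cdot\om)$, then
\[
E_\vv|\langle F,\psi_\vv\rangle|\le2\|\psi\|_*e^{-m/16}.
\]

(ii). If $1/m\le\ell\le\ell_0$, then $E_\vv|\langle F,r^\pm_\vv-1\rangle|=o(1)$.
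\end{lemma}
\begin{IEEEproof}
The largest eigenvalue of a Gram matrix is at most its largest absolute row sum. Hence, for any family of functions $F_\vv$,
\begin{equation}\label{gram}
\big(E_\vv|\langle F,F_\vv\rangle|\big)^2\le E_\vv\langle F,F_\vv\rangle^2\le\max_\vv E_{\vv'}|\langle F_\vv,F_{\vv'}\rangle| ,
\end{equation}
where $\vv'$ is uniform. Fix $\vv$, let $z'=\vv'\cdot\om$, and let $j$ be the number of coordinates in which $\vv'$ agrees with $\vv$. Given $\vv'$, the variables $(z+z')/2$ and $(z-z')/2$ are independent sums of $j$ and $m-j$ uniform variables.

For (i), the event $|j-m/2|>m/4$ has probability at most $2e^{-m/8}$. On it we use $|\langle\psi_\vv,\psi_{\vv'}\rangle|\le\|\psi\|_\infty^2$. Otherwise, writing $\sinc t=(\sin t)/t$, Fourier inversion gives
\[
\langle\psi_\vv,\psi_{\vv'}\rangle=\frac1{4\pi^2}\iint\hat\psi(\theta)\hat\psi(\theta')\sinc^j(\theta+\theta')\sinc^{m-j}(\theta-\theta')\,d\theta\,d\theta'.
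\]
The integrand vanishes unless $|\theta|,|\theta'|\ge1$. In that case one of $|\theta\pm\theta'|$ is at least 2, and its $\sinc$ has modulus at most $1/2$. So the integrand has modulus at most
\[
\|\psi\|_1^2\,2^{2-m/4}\sinc^2(\theta+\theta')\sinc^2(\theta-\theta').
\]
The product of the last two factors integrates to $\pi^2/2$, which gives $|\langle\psi_\vv,\psi_{\vv'}\rangle|\le\|\psi\|_1^22^{-m/4}$. The right side of (\ref{gram}) is therefore at most $3\|\psi\|_*^2e^{-m/8}$, and (i) follows.

For (ii), suppose first that $|j-m/2|\le m^{2/3}$. By (\ref{llt}), on $[-3\ell,3\ell]^2$ the joint density of $(z,z')$ is
\[
\tfrac12f_j\big(\tfrac{z+z'}2\big)f_{m-j}\big(\tfrac{z-z'}2\big)=(1+o(1))\phi_m^2=(1+o(1))f_m(z)f_m(z').
\]
Hence $\langle r^\pm_\vv-1,r^\pm_{\vv'}-1\rangle=\langle r^\pm_\vv,r^\pm_{\vv'}\rangle-1=o(1)$. The remaining $\vv'$ have probability at most $2e^{-2m^{1/3}}$. For them the inner product has modulus at most $\|r^\pm_\vv\|_\infty=O(m^{3/2})$. Now apply (\ref{gram}).
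\end{IEEEproof}

\subsection{The Lower Bound}
We place class $-1$ on a thin slab, with an equal weight of class $+1$ just beside it. The two cancel to second order in $\ell$, and Lemma~\ref{profile} removes the low frequencies of what is left.

\begin{IEEEproof}[Proof of Theorem~\ref{main}(ii)]
\emph{Parameters.} Let $c_1=\min\{\ell_0^2,\,1/(20\|K''\|_*)\}$, and let
\[
m=\big\lfloor c_2\min\{\gamma^{-1/2},(\eps'\gamma)^{-2/5}\}\big\rfloor
\]
for a small absolute constant $c_2$. When $\gamma$ is small, $m$ is large and $m^2+2\le d$.

Write $\beta=1-2\eta$ and $\zeta=\max\{4\eps',m^{-1/2}\}\le1$. Increasing $\eps$ or decreasing $\eta$ only makes the learner's task easier. So, keeping $m$ and $\zeta$ fixed, we may assume that $4\eps\beta=\zeta$, still with $\eps\le1/4$ and $\beta\le1$. Put
\[
A=\zeta/\phi_m,\qquad\ell=\sqrt{c_1/A}.
\]
Then $1\le A\le\frac32\zeta\sqrt m$, so $\ell\le\ell_0$ and $\ell=\Omega(m^{-1/4})$. The choice of $m$ gives $\zeta m^{5/2}\le\max\{4c_2^{5/2},c_2^2\}/\gamma$. Hence the margin (\ref{margin}) is at least $c_1/(3\zeta m^{5/2})\ge\gamma$ if $c_2$ is small enough.

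\emph{The problems.} Let
\[
b=\frac A{2\ell}\big(I_{\{2\ell\le|z|\le3\ell\}}-I_{\{|z|\le\ell\}}\big).
\]
We have $\int b=\int zb=0$. Taylor's formula with integral remainder therefore gives
\[
\|K*b\|_*\le\tfrac12\|K''\|_*\int z^2|b(z)|\,dz\le5\|K''\|_*A\ell^2\le\tfrac14 .
\]
Take $g$ and $\psi$ from Lemma~\ref{profile}. Then $g<0$ for $|z|\le\ell$, $g=0$ for $\ell<|z|<2\ell$, and $g>0$ for $|z|\ge2\ell$. Also $\|\psi\|_*=O(m)$.

Let $g_\pm$ be the positive and negative parts of $g$, and put $A_\pm=E_U[g_\pm(z)]$ and $Z=A_++A_-/\beta$. These numbers do not depend on $\vv$. In problem $\vv$, the point $\om$ has density
\[
\big(g_+(z)+g_-(z)/\beta\big)/Z
\]
with respect to $U$. Labels in class $+1$ are never flipped, and labels in class $-1$ are flipped with probability $\eta$. The mean reward of a classifier $h$ is then
\begin{equation}\label{reward}
\nu_\vv(h)=\frac{E_U[h\,g(z)]}Z=\frac{\langle h,1\rangle+\langle h,\psi_\vv\rangle}Z .
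\end{equation}

By (\ref{llt}), $A_-=(1+o(1))\zeta$ and
\[
E_U|(1-\chi)(1-u)-1|\le(4\ell+\tfrac12)\sup f_m=o(1).
\]
So $g_+(z)$ is within $o(1)$ of $1+\zeta r^+_\vv$ in $L^1(U)$. This gives $A_+=1+\zeta+o(1)$ and $Z=1+\zeta+4\eps+o(1)\le3+o(1)$. The class probabilities $\pi_+=A_+/Z$ and $\pi_-=A_-/(\beta Z)$ thus satisfy
\begin{equation}\label{prior}
\min\{\pi_+,\pi_-\}\ge(1-o(1))\,4\eps/3 .
\end{equation}
We also have $Z\ge A_++A_-=1+\langle1,\psi_\vv\rangle+2A_-\ge1$. Indeed, $A_-=\Omega(m^{-1/2})$, while $\langle1,\psi_\vv\rangle$ does not depend on $\vv$ and is exponentially small by Lemma~\ref{hide}(i).

\emph{A classifier chosen without knowledge of $\vv$ is poor.} Let $p_\pm(h,\vv)$ be the probability that $h=+1$ given class $\pm1$ in problem $\vv$, and put $V(h,\vv)=p_+-p_-\in[-1,1]$. Then
\begin{equation}\label{err}
R(h)=\pi_+(1-p_+)+\pi_-p_-\ge\min\{\pi_+,\pi_-\}\big(1-V(h,\vv)\big).
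\end{equation}
With $F=I_{\{h=1\}}$ we have $p_-=\langle F,r^-_\vv\rangle$ and $p_+=\langle F,1+\zeta r^+_\vv\rangle/(1+\zeta)+o(1)$. Lemma~\ref{hide}(ii) now gives
\begin{equation}\label{blind}
\sup_hE_\vv|V(h,\vv)|=o(1).
\end{equation}

\emph{The trials do not reveal $\vv$.} Consider a learner that makes $n\le e^{m/20}$ trials, and draw $\vv$ uniformly. Run the learner twice with the same internal randomness. The first run is on problem $\vv$. In the second, the reward of $h$ is a $\pm1$ variable with mean $\langle h,1\rangle/Z$, which is possible because $Z\ge1$. Generate the $t$-th rewards of the two runs by thresholding a common uniform variable.

The classifiers $h_1,\dots,h_n$ tried in the second run, and its output, are independent of $\vv$. The two runs agree until a pair of rewards differs. By (\ref{reward}) and Lemma~\ref{hide}(i), the probability that this ever happens is at most
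\[
\sum_{t=1}^n\frac{E|\langle h_t,\psi_\vv\rangle|}{2Z}\le n\,O(m)\,e^{-m/16}=o(1).
\]
Together with (\ref{blind}), this shows that the output $\hat h$ of the first run has $E[V(\hat h,\vv)]=o(1)$. By (\ref{prior}) and (\ref{err}),
\[
E[R(\hat h)]\ge(1-o(1))\,4\eps/3>\eps .
\]
This is an average over $\vv$, so the learner fails on some problem. Hence $N>e^{m/20}$, and the proof is complete.
\end{IEEEproof}

\textbf{Example 1:} Let $d=\lceil1/\gamma\rceil$, and ask only for error $\eps=1/4$.\\
(a) \textit{Without Noise:} Every gradient-free learner needs $\exp(\Omega(\gamma^{-2/5}))$ trials, although the perceptron, which sees the features, makes at most $1/\gamma^2$ mistakes. Our learner uses $\exp(O(\gamma^{-1/2}))$ trials.\\
(b) \textit{With Noise:} Let $\eta=(1-\gamma^{1/4})/2$. The cost now lies between $\exp(\Omega(\gamma^{-1/2}))$ and $\exp(O(\gamma^{-1/2}\log(1/\gamma)))$.

{\bf Remark 2}: Smoothing the loss symmetrically does not remove the obstacle. If $L(t,1)+L(t,-1)$ is constant, then the risk of any model is a constant plus $\nu(F)$ for some function $F$, and its partial derivatives have the form $\nu(F)$ too. Suppose a learner may ask for $\nu(F)$, for any $|F|\le1$, and receives it with an adversarial error of at most $\tau$. By Markov's inequality, the answers $\langle F,1\rangle/Z$ to $n$ such queries are all valid except with probability $O(nm\,e^{-m/16}/\tau)$. So the proof above applies whenever $n$ and $1/\tau$ are at most $e^{m/40}$. The argument does not cover exact gradients on single examples, which can reveal $\xx$.

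\section{Comparison With Statistical Queries}
One may suspect that the cost in Theorem~\ref{main} comes only from hiding the features. We show that, under non-uniform noise and at high accuracy, general statistics of the features do not help. A statistical query algorithm \cite{Kearns} may ask for the expectation of any function $F(\xx,\hat y)$ with values in $[-1,1]$. It receives the answer with an adversarial error of at most $\tau$, called the tolerance.

\begin{theorem}\label{sq}
There is an absolute constant $c>0$ with the following property. Let $0<\eta<0.5$, $\gamma\le c$ and $d\ge1/\gamma$. Suppose an algorithm makes at most $e^{c/\sqrt\gamma}$ statistical queries of tolerance at least $e^{-c/\sqrt\gamma}$. Then $E[R(\hat h)]>c\,\eta\gamma^{1/4}$ for some problem with margin $\gamma$ and noise rates at most $\eta$, and some valid answers.
\end{theorem}
\begin{IEEEproof}
Take $\ell=\ell_0$ and $m=\lfloor\ell_0/\sqrt{2\gamma}\rfloor$, so that (\ref{margin}) is at least $\gamma$. Apply Lemma~\ref{profile} with $b=0$ to get $g_1$, and with $b=I_{\{|z|\le\ell\}}$ to get $g_2$. The second choice is allowed because $2\ell_0\|K\|_*\le1/4$. Both functions are nonnegative.

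Let $\lambda=\eta/3$. In problem $\vv$, give $(\om,\hat y)$ the density $(1-\lambda)g_1(z)/Z$ with respect to $U$ for $\hat y=1$, and $\lambda g_2(z)/Z$ for $\hat y=-1$. The normalizing constant is $Z=1+O(e^{-m/16})$ by Lemma~\ref{hide}(i).

For $|z|\le\ell$ the label is always $-1$, and the set $\ell<|z|<2\ell$ has no mass. For $|z|\ge2\ell$ both $g_1$ and $g_2$ lie in $[1/2,3/2]$, so the label is $-1$ with probability at most $3\lambda/(1+2\lambda)\le\eta$. Thus the problem is admissible. By (\ref{llt}), class $-1$ has probability $(1+o(1))2\lambda\ell_0\phi_m=\Theta(\eta\gamma^{1/4})$. Its conditional density is $r^-_\vv$, and that of class $+1$ is within $o(1)$ of $1$ in $L^1(U)$. So (\ref{blind}) holds here too.

Answer each query as if $\om$ had distribution $U$ and $\hat y$ were $-1$ with probability $\lambda$, independently of $\om$. These answers do not depend on $\vv$. By Lemma~\ref{hide}(i), each has mean absolute error $O(e^{-m/16})$ over $\vv$. If the number of queries and $1/\tau$ are at most $e^{m/40}$, then by Markov's inequality all the answers are valid with probability $1-o(1)$. From the first invalid answer onwards, if there is one, give true expectations instead. Then $E[V(\hat h,\vv)]=o(1)$, and (\ref{err}) completes the proof.
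\end{IEEEproof}

The learner of Theorem~\ref{upper} uses its trials only to estimate expectations, so it is also a statistical query algorithm. Fix $0<\eta<0.5$, and let $\eps$ lie between a fixed power of $\gamma$ and $c\eta\gamma^{1/4}$. Then the statistical query complexity of noise tolerant learning is $\exp(\tilde\Theta(1/\sqrt\gamma))$ as well, up to a polynomial factor in $d$.

\section{Conclusion}
Risk minimization under 0-1 loss tolerates non-uniform noise on separable data, and we have studied the cost of carrying it out from loss values alone. At margin $\gamma$, a number of trials exponential in $1/\sqrt\gamma$ is enough, up to a logarithmic factor in the exponent. Such a number is also necessary once $\eps(1-2\eta)\le\gamma^{1/4}$.

This answers the question of Manwani and Sastry in two parts. No gradient-free technique is efficient on all problems with a margin, whether it uses linear or nonlinear classifiers. On the other hand, when high accuracy is wanted under non-uniform noise, a gradient-free technique attains the best exponent available to any statistical query algorithm, up to a logarithm. It also improves on the known bounds for learners that see the whole example.

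Two gaps remain. One is the factor $\log(1/\eps')$ in the exponent of the upper bound. The other is the range $\eps'>\gamma^{1/4}$. For fixed $\eps$ and $\eta$, we have shown only that the logarithm of the cost lies between $\Omega(\gamma^{-2/5})$ and $O(\gamma^{-1/2}+\log d)$.

\end{document}
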